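# Coherent Counterfactuals for Longitudinal Mediators: Well-Founded Orders or Independent Redraws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transport method for mediation analysis is a rule that assigns a possibly random counterfactual mechanism to each pair of mediator laws. We call a rule *coherent* if it is path independent, returns the same mechanism when moved to another population, and is Borel on a closed, dominated model. No cost function or smoothness is assumed. We prove three results. First, on the model of all dominated laws of an arbitrary mediator, the pieces of information that a coherent rule retains and processes autonomously are well-ordered by inclusion. For Brownian, Poisson and other Lévy paths, the only non-anticipating coherent rule is therefore to redraw the mediator independently. Second, for countably many numerical mediators, we classify the coherent rules that are invariant under increasing changes of scale, on models containing, and equivalent to, an independent Gaussian law. Each is sequential transport on a unique well-founded transitive DAG, followed by a conditional redraw of the remaining mediators. Third, for countably many nominal mediators, the only label-invariant coherent rule on all laws equivalent to the uniform one is the independent redraw.

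## 1 Introduction

Unit-level direct and indirect effects depend on how a factual mediator is paired with its counterfactual value, and the data do not determine this pairing. Fernandes Machado et al. (2026) choose it by *sequential transport* (ST), which matches conditional quantiles along a mediator DAG. Randomized interventional effects make the opposite choice and draw the mediator afresh (Didelez et al., 2006; Vansteelandt and Daniel, 2017). Fernandes Machado et al. also treat categorical mediators, and they propose two extensions: composing maps across several treatment levels, and transporting whole trajectories, possibly in continuous time. We determine how far this program can go, for any method whose answers are mutually consistent.

Earlier work mostly starts from a given family of maps. Monotone triangular maps are unique within their own class (Bogachev et al., 2005), a result that Covington and Miller (2026) extend to standard Borel components with finitely many predecessors. Dance and Bloem-Reddy (2024) formalize path independence as a cocycle identity, which triangular maps satisfy and quadratic optimal transport (OT) does not. De Lara and Ganassali (2025) compare three standard matchings. Braun et al. (2026) test a proposed mechanism by requiring it to transport every covariate stratum. In models with infinitely many variables, well-foundedness is imposed so that the structural equations can be solved (e.g., Ravfogel et al., 2024). Here it is a conclusion.

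A second line of work concerns causal structures with no first step. Tsirelson (1975) constructed a stochastic equation whose solution is not a function of its noise. Dubins et al. (1996) showed that an equivalent change of measure can make the Brownian filtration non-Brownian. This already excludes invertible, filtration-preserving transport between all such laws on Wiener space. We rebuild Tsirelson's mechanism from the maps of an unknown rule. The argument then applies on any standard space and also excludes partially randomized rules.

**Contributions.** Under the assumptions of Section 2.2, we obtain the following.

- **Arbitrary mediators.** With no invariance assumption, a coherent rule on all dominated laws processes its autonomous information along a well-ordered chain (Theorem 4.1). If information arrives continuously in time, a non-anticipating rule must redraw everything (Corollary 4.1).
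- **Numerical mediators.** Under scale invariance, coherent rules are indexed by well-founded transitive DAGs on subsets of the mediators (Theorem 4.2). The graph, its Markov model and the preservation of conditional ranks are all derived.
- **Categorical mediators.** Under label invariance, a coherent rule on all positive densities retains nothing about the unit, even along an infinite trajectory (Theorem 4.3).

Section 2 states the assumptions, and Section 3 extends ST to infinite graphs. Section 4 contains the results, Section 5 a Gaussian example, and Section 6 the limitations. Proofs are in Appendix B.

## 2 Counterfactual rules in mediation analysis

The mediator takes values in a standard Borel space $\mathcal X$ with a reference law $\gamma$. Let $\mathcal P^{ac}$ be the set of laws $\nu\ll\gamma$, and $\mathcal P$ the set of laws equivalent to $\gamma$. Both carry the $L^1$ distance $\|\cdot\|$ between densities. We write $g\nu$ for a pushforward. Sets, maps and σ-algebras are taken modulo $\gamma$-null sets, and expectations without a subscript are under $\gamma$.

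### 2.1 Rules and effect decomposition

A *model* is a set $\mathcal M\subset\mathcal P^{ac}$ containing $\gamma$. A *rule* assigns to all $\mu,\nu\in\mathcal M$ a Markov kernel $K_{\mu\nu}$, defined $\mu$-a.e., with $\mu K_{\mu\nu}=\nu$.

Let $\nu_a$ be the mediator law and $m_a$ the outcome regression under treatment $a$. An untreated unit with mediator $x$ has indirect and direct effects
$$\delta(x)=K_{\nu_0\nu_1}m_0(x)-m_0(x),\qquad \zeta(x)=K_{\nu_0\nu_1}(m_1-m_0)(x).$$
Their averages do not depend on the rule, but their unit-level values do. The *independent redraw* is the rule $K_{\mu\nu}(x,\cdot)=\nu$.

### 2.2 Setting and assumptions

A rule is *coherent* if it satisfies the following three conditions.

**(A1) Path independence.** $K_{\mu\nu}K_{\nu\rho}=K_{\mu\rho}$ for all $\mu,\nu,\rho\in\mathcal M$.

**(A2) Transportability.** If $\mu,\nu,\mu'\in\mathcal M$ and $\mu'\ll\mu$, then $\nu'=\mu'K_{\mu\nu}$ belongs to $\mathcal M$, and $K_{\mu'\nu'}=K_{\mu\nu}$ holds $\mu'$-a.e.

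**(A3) Closedness and measurability.** The set $\mathcal M_+=\mathcal M\cap\mathcal P$ is closed in $\mathcal P$. The map $(\mu,\nu)\mapsto\int f\,K_{\mu\nu}f'\,d\mu$ is Borel for all bounded measurable $f,f'$.

Under (A1), passing through an intermediate treatment level does not alter a counterfactual. Under (A2), analysing a subgroup that follows the proposed mechanism returns that same mechanism. OT has this property by restriction (Villani, 2009, Theorem 4.6). The measurability in (A3) holds whenever the integrals can be estimated consistently from i.i.d. samples, because the mean of a bounded estimator is continuous in $(\mu,\nu)$.

Two of our theorems concern a product $\mathcal X=\prod_{j\in I}\mathcal X_j$, with $I$ finite or countably infinite, and use one more condition. A *recoding* acts on a single coordinate. It is an increasing $C^\infty$ diffeomorphism if $\mathcal X_j=\mathbb R$, and a permutation of the labels if $\mathcal X_j$ is finite.

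**(A4) Invariance.** For every recoding $h$, we have $h\mathcal M=\mathcal M$ and $K_{h\mu,h\nu}(hx,\cdot)=hK_{\mu\nu}(x,\cdot)$.

## 3 Sequential transport on a well-founded DAG

Let $\mathcal X=\mathbb R^I$ and $\gamma=\mathcal N(0,1)^{\otimes I}$. Let $\prec$ be a strict partial order on a subset $L\subset I$, that is, a transitive DAG with parent sets $\mathrm{pa}(j)=\{i:i\prec j\}$. It is *well-founded* if there is no infinite chain $\cdots\prec j_2\prec j_1\prec j_0$. Parent sets may be infinite.

A set $S\subset L$ is *ancestral* if it contains the parents of its elements. A law on $\mathbb R^L$ is *Markov* if
$$x_S\perp\!\!\!\perp x_{S'}\mid x_{S\cap S'}\qquad\text{for all ancestral }S,S'.\tag{1}$$
For finite $L$, this is the usual factorization along the DAG, written as a lattice conditional independence model (Andersson and Perlman, 1993).

Suppose $\prec$ is well-founded. For a Markov law $\nu\ll\gamma_L$, let $F_{\nu,j}(\cdot\mid x_{\mathrm{pa}(j)})$ be the conditional CDF of $x_j$. Define the rank map $U_\nu$ and, by well-founded recursion, the quantile map $Q_\nu$:
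$$U_{\nu,j}(x)=F_{\nu,j}(x_j\mid x_{\mathrm{pa}(j)}),\qquad Q_{\nu,j}(u)=F_{\nu,j}^{-1}\bigl(u_j\mid Q_{\nu,\mathrm{pa}(j)}(u)\bigr).$$
The rule $\mathrm{ST}(L,\prec)$ sends $x$ to $x^\dagger$, where
$$x^\dagger_L=Q_{\nu_L}\circ U_{\mu_L}(x_L),\qquad x^\dagger_{I\setminus L}\sim\nu(\,\cdot\mid x_L^\dagger).$$
For $L=\emptyset$ this is the independent redraw. For finite $L=I$ it is the population recursion of Fernandes Machado et al. (2026). Replacing their DAG by its transitive closure does not change that recursion on laws that factorize along the original DAG.

**Proposition 3.1 (ST is coherent).** *If $\prec$ is well-founded, $\mathrm{ST}(L,\prec)$ satisfies (A1)–(A4) on the model of all laws in $\mathcal P^{ac}$ with a Markov $L$-marginal. The same holds with $\mathcal P$ in place of $\mathcal P^{ac}$.*

## 4 Theoretical results

### 4.1 What a coherent rule retains

In this subsection, $\mathcal X$ is arbitrary and the rule is coherent. We write $\mathrm{Aut}$ for the group of invertible nonsingular maps of a standard probability space, with the topology of Appendix A.1.

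**Lemma 4.1 (Retained information).** *There is a σ-algebra $\mathcal F$ such that, for all $\mu,\nu\in\mathcal M_+$,*
$$K_{\mu\nu}f=\mathbb E_\nu[f\mid\mathcal F]\circ T_{\mu\nu},$$
*where $T_{\mu\nu}$ is an invertible nonsingular map of the factor space of $\mathcal F$. These maps form a group $G$. This group acts simply transitively on the set $\mathcal M_{\mathcal F}$ of restrictions to $\mathcal F$ of laws in $\mathcal M_+$, and $\mathcal M_{\mathcal F}$ is closed among positive densities.*

Thus $\mathcal F$ is carried over deterministically, and everything else is redrawn. Whenever we discuss $G$, we work on the factor space.

**Lemma 4.2 (Automatic continuity).** *The map $\nu\mapsto T_{\gamma\nu}$ is continuous from $\mathcal M_{\mathcal F}$ to $\mathrm{Aut}$, and $G$ is closed in $\mathrm{Aut}$.*

If a map $a$ leaves a set $B$ invariant, let $a^B$ equal $a$ on $B$ and the identity elsewhere. For σ-algebras $\mathcal A,\mathcal B\subset\mathcal F$, say that $\mathcal B$ *controls* $\mathcal A$ if, for every $\varepsilon\in(0,1)$, some $a\in G$ satisfies:

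1. $aB=B$ and $a^B\in G$ for every $B\in\mathcal B$;
2. $|d(a\gamma)/d\gamma-1|\le\varepsilon$;
3. for every $\delta>0$, some $\mathcal A$-measurable $f$ with values $\pm1$ has $\gamma(f\circ a\ne-f)\le\delta$.

In words, any event of $\mathcal B$ can flip a bit of $\mathcal A$ while barely changing the law.

**Proposition 4.1 (No infinite regress).** *There is no sequence $(\mathcal B_n)_{n\ge0}$, with or without repetitions, in which $\mathcal B_{n+1}$ controls $\mathcal B_n$ for every $n$.*

### 4.2 Arbitrary mediators and continuous time

Call a σ-algebra $\mathcal A$ *autonomous* if, for every bounded $\mathcal A$-measurable $f$, the function $K_{\mu\nu}f$ has an $\mathcal A$-measurable version that depends on $\mu,\nu$ only through their restrictions to $\mathcal A$. An analyst who records only $\mathcal A$ can then compute its counterfactual. For ST, every ancestral set of mediators is autonomous.

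**Theorem 4.1 (Well-ordering).** *For any coherent rule on $\mathcal M=\mathcal P^{ac}$, the family*
$$\{\mathcal A\cap\mathcal F:\ \mathcal A\text{ autonomous}\}$$
*is well-ordered by inclusion.*

Proposition 3.1, applied to a well-ordering of $L=I$, shows that this chain can be longer than any given countable ordinal.

A rule is *non-anticipating* for a filtration $(\mathcal A_t)$ if every $\mathcal A_t$ is autonomous. The counterfactual up to time $t$ then uses only the factual path and the two laws up to time $t$.

**Corollary 4.1 (Continuous time).** *Let $(\mathcal A_t)_{0\le t\le1}$ increase from the trivial σ-algebra to the full one. Suppose $t\mapsto\mathbb E[f\mid\mathcal A_t]$ is continuous in $L^2(\gamma)$ for every $f\in L^2(\gamma)$. Then the independent redraw is the only non-anticipating coherent rule on $\mathcal P^{ac}$.*

The hypothesis holds for the completed natural filtration of any Lévy process, including Brownian motion and the Poisson process.

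### 4.3 Numerical mediators

Under invariance, no graph or filtration needs to be supplied, and the model may be any closed one.

**Theorem 4.2 (Classification).** *Let $\mathcal X=\mathbb R^I$, $\gamma=\mathcal N(0,1)^{\otimes I}$ and $\gamma\in\mathcal M\subset\mathcal P$. If a rule on $\mathcal M$ satisfies (A1)–(A4), there are a unique $L\subset I$ and a unique well-founded strict partial order $\prec$ on $L$ such that:*

1. *the $L$-marginals of $\mathcal M$ are exactly the Markov laws equivalent to $\gamma_L$;*
2. *the rule is $\mathrm{ST}(L,\prec)$.*

Proposition 3.1 is the converse. In particular, pairs consisting of such a model and a deterministic rule are in bijection with well-founded transitive DAGs on $I$.

**Corollary 4.2 (Unrestricted model).** *On $\mathcal M=\mathcal P$, the rules satisfying (A1)–(A4) are in bijection with the well-orderings of subsets of $I$. For $|I|=d\ge1$ there are $\sum_{k=0}^d d!/(d-k)!=\lfloor e\,d!\rfloor$ of them.*

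For example, if $I=\mathbb Z$ and $\prec$ follows calendar time, the transported dates must be bounded below. All earlier mediators are redrawn.

### 4.4 Categorical mediators

An infinite categorical trajectory has an atomless law, so deterministic transport is possible. One can order the labels, read the trajectory as the digits of a real number, and match quantiles. This rule is coherent, but it depends on the ordering of the labels. Such dependence cannot be avoided.

**Theorem 4.3 (Nominal mediators).** *Let every $\mathcal X_j$ be finite, and let $\gamma$ be the product of the uniform laws. The independent redraw is the only rule on $\mathcal M=\mathcal P$ satisfying (A1)–(A4).*

## 5 Gaussian illustration

A variant of Tsirelson's example shows how an infinite past defeats ST. Let $x_n$ be the mediator $n$ periods ago, and set
$$\varepsilon_n=2^{-n},\qquad b_n=\operatorname{sign}\sin\frac{\pi(x_n-\varepsilon_n)}{2\varepsilon_n},\qquad \frac{d\nu}{d\gamma}=\exp\sum_{n\ge0}\Bigl(\varepsilon_nb_{n+1}x_n-\frac{\varepsilon_n^2}{2}\Bigr).$$
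The partial products are probability densities dominated by $\exp\sum\varepsilon_n|x_n|$, so $\nu\in\mathcal P$. Under $\nu$, the residual $u_n=x_n-\varepsilon_nb_{n+1}$ is standard normal and independent of $(x_m)_{m>n}$.

The signs $\eta_n=\operatorname{sign}\sin(\pi u_n/(2\varepsilon_n))$ are symmetric and satisfy $b_0=\eta_0\cdots\eta_Nb_{N+1}$. Hence $\mathbb E_\nu[b_0\mid u_0,\dots,u_{N-1}]=0$ for every $N$, and $b_0$ is independent of all the residuals. The full sequence of conditional ranks therefore fails to determine the present mediator.

## 6 Discussion and extensions

### 6.1 Interpretation and limitations

The results characterize consistent conventions for counterfactuals. They do not show that a true causal mechanism preserves ranks.

The assumptions on the model matter. In continuous time, one can still use a common Brownian motion on a restricted class of drifts with strong solutions. Corollary 4.1 says that this cannot be extended to a non-anticipating coherent rule on all dominated laws. For infinite $I$, domination excludes mutually singular laws, such as those produced by a constant shift at every date. A rule on a larger model is constrained by our theorems on its dominated part only.

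### 6.2 Open extensions

Theorem 4.1 orders the autonomous stages of a rule, but does not describe what happens within a stage. We do not know whether, without (A4), every coherent rule on $\mathcal P^{ac}$ is ST in some measurable coordinate system. We have also not classified rules for vectors that mix numerical and nominal mediators.

## Appendix A. Additional definitions and mathematical background

### A.1 Nonsingular maps

The group $\mathrm{Aut}$ consists of the invertible measurable maps $g$ with $g\gamma$ equivalent to $\gamma$. It acts isometrically on finite signed measures $\rho\ll\gamma$. We write $g_n\to g$ if $\|g_n\rho-g\rho\|\to0$ for all such $\rho$. It suffices to check this on a set with dense linear span. This makes $\mathrm{Aut}$ a separable metrizable topological group. Since $(f\circ g)\gamma=g^{-1}(f\cdot g\gamma)$,
$$g_n\to g\quad\Longrightarrow\quad f\circ g_n\to f\circ g\ \text{ in }L^1(\gamma)\text{ for bounded }f.\tag{2}$$

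### A.2 Standard facts

**(F1)** An idempotent Markov operator preserving a probability is a conditional expectation under that probability (Douglas, 1965).

**(F2)** A sub-σ-algebra is the pullback of the Borel sets of a standard factor space. Its Boolean automorphisms modulo null sets are induced by invertible nonsingular maps of that space (Kechris, 1995, §15.C).

**(F3)** A Borel map from a Polish space to a separable metric space has a continuous restriction to some comeager set (Kechris, 1995, Theorem 8.38).

**(F4)** A Borel automorphism without periodic points admits Borel sets $M_1\supset M_2\supset\cdots$ with empty intersection, each meeting every orbit (Kechris and Miller, 2004, Lemma 6.7).

### A.3 Invariant sets in a product

Let $\mathsf D_c$ be the group of increasing smooth diffeomorphisms of $\mathbb R$ that equal the identity outside a compact set. We use two observations on $(\mathbb R^I,\gamma)$.

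First, suppose a set is invariant under all $h\in\mathsf D_c$ supported in an open interval $U$ and acting on $x_i$. Within $\{x_i\in U\}$, that set does not depend on $x_i$, because these maps realize all translations between compact subintervals of $U$.

Second, a set that does not depend on $x_i$ for any single $i\in J$ belongs to $\sigma(x_{I\setminus J})$. This follows by approximating its indicator by functions of finitely many coordinates.

**Lemma A.1.** *A σ-algebra $\mathcal H$ on $\mathbb R^I$ that is invariant under all recodings equals $\sigma(x_L)$ for some $L\subset I$.*

*Proof.* Suppose some $A\in\mathcal H$ depends on $x_i$. For some $h\in\mathsf D_c$ acting on $x_i$, the set $A\triangle hA\in\mathcal H$ is non-null. It lies in $\{x_i\in U\}$ for a bounded open interval $U$.

Consider the essential union of all $\mathcal H$-sets inside $\{x_i\in U\}$. It is invariant under recodings of the other coordinates, and under those of $x_i$ supported in $U$. Being non-null, it equals $\{x_i\in U\}$. Affine recodings now show that $x_i$ is $\mathcal H$-measurable. Take $L$ to be the set of such $i$. ∎

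## Appendix B. Proofs of theoretical results

### B.1 Proof of Proposition 3.1

First take $L=I$. Extend $\prec$ to a well-ordering, whose initial segments are then ancestral. Apply (1) to $\{j\}\cup\mathrm{pa}(j)$ and the segment preceding $j$. Since conditional laws are atomless, $U_{\nu,j}$ is uniform under $\nu$ and independent of all preceding coordinates. Thus $U_\nu\nu$ is the uniform product law.

Induction gives $Q_\nu\circ U_\nu=\mathrm{id}$ $\nu$-a.e. So $U_\nu$ and $Q_\nu$ are almost everywhere inverse, which proves (A1). For ancestral $S$, their $S$-components depend only on the $S$-coordinates and are also mutually inverse.

Let $T=Q_\nu\circ U_\mu$, let $\mu'\ll\mu$ be Markov, and put $\nu'=T\mu'\ll\nu$. Under $\mu'$ we have $\sigma(T_S)=\sigma(x_S)$ for ancestral $S$, so $\nu'$ is Markov. Given the parents, $T_j$ is a nondecreasing function of $x_j$ with an atomless law, so it preserves conditional ranks. Hence $U_{\nu'}\circ T=U_{\mu'}$, which is (A2). Likewise, $U_{h\nu}\circ h=U_\nu$ gives (A4).

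For general $L$, we have $K_{\mu\nu}f=\mathbb E_\nu[f\mid x_L]\circ T$, and $\mu'K_{\mu\nu}$ has the same conditional law given $x_L$ as $\nu$. Conditions (A1), (A2) and (A4) follow from the first case. If $\mu,\nu,\mu'\in\mathcal P$, then $\nu'\in\mathcal P$.

It remains to check (A3). In terms of marginal densities, (1) reads $p_{S\cup S'}p_{S\cap S'}=p_Sp_{S'}$, and this identity passes to $L^1$ limits. Put $V_\nu f=\mathbb E_\nu[f\mid x_L]\circ Q_{\nu_L}\in L^2([0,1]^L)$. Then
$$\int fK_{\mu\nu}f'\,d\mu=\langle V_\mu f,V_\nu f'\rangle,\qquad\langle V_\nu f,\phi\rangle=\int f\cdot\phi\circ U_{\nu_L}\,d\nu.$$
If $\nu_n\to\nu$, then along a subsequence the conditional densities converge in $L^1$ for $\nu$-almost every parent value. The ranks therefore converge in $\nu$-probability. Testing against continuous $\phi$ shows that $\nu\mapsto V_\nu f$ is weakly continuous. Expanding in an orthonormal basis gives measurability. ∎

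### B.2 Proof of Lemma 4.1

For $\mu,\nu\in\mathcal M_+$, the kernel $K_{\mu\nu}$ acts on $L^\infty(\gamma)$ and maps $\mathcal P$ into itself. By (A1) and (F1), $K_{\mu\mu}=\mathbb E_\mu[\cdot\mid\mathcal F_\mu]$ for some $\mathcal F_\mu$. The identities
$$K_{\mu\nu}=K_{\mu\mu}K_{\mu\nu},\qquad K_{\mu\mu}=K_{\mu\nu}K_{\nu\mu}$$
show that $K_{\mu\nu}$ has range $L^\infty(\mathcal F_\mu)$. By (A2), the same operator has the form $K_{\mu'\nu'}$ for every $\mu'\in\mathcal M_+$. So $\mathcal F_\mu=\mathcal F$ does not depend on $\mu$.

On $L^\infty(\mathcal F)$, the operators $K_{\mu\nu}$ and $K_{\nu\mu}$ are positive, unital and mutually inverse. They are therefore lattice isomorphisms, and (F2) provides $T_{\mu\nu}$. The stated formula follows from $K_{\mu\nu}=K_{\mu\nu}K_{\nu\nu}$.

By (A2), each of these maps can be written with any prescribed source law in $\mathcal M_+$. By (A1), they then form a group, which is transitive on $\mathcal M_{\mathcal F}$. If $\mu$ and $\nu$ agree on $\mathcal F$, then $\mu K_{\nu\nu}=\nu$. Condition (A2) gives $K_{\mu\nu}=K_{\nu\nu}$, so $T_{\mu\nu}=\mathrm{id}$. The action is thus free.

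Finally, $\mu K_{\gamma\gamma}\in\mathcal M_+$ has density $\mathbb E[d\mu/d\gamma\mid\mathcal F]$. This identifies $\mathcal M_{\mathcal F}$ with the set of laws in $\mathcal M_+$ having an $\mathcal F$-measurable density, which is closed. ∎

### B.3 Proof of Lemma 4.2

This is a category argument of a familiar type (cf. Solecki and Srivastava, 1997). Positive densities form a $G_\delta$ set in $L^1$, so $\mathcal M_{\mathcal F}$ is Polish.

Put $\Psi(\nu)=T_{\gamma\nu}$. By (A3), $\nu\mapsto\Psi(\nu)\rho$ is weakly Borel for every $\rho$ with bounded density. It is then Borel, because $L^1$ is separable. Hence $\Psi$ is Borel. Also, $\Psi(g\nu)=g\Psi(\nu)$ for $g\in G$.

Call $\nu$ *good* if, for each neighbourhood $V$ of $\Psi(\nu)$, the set $\Psi^{-1}(V)$ is comeager in some neighbourhood of $\nu$. Good points exist by (F3). By equivariance and transitivity, all points are good.

Let $V$ be a closed neighbourhood of $\Psi(\nu)$, with $\Psi^{-1}(V)$ comeager in an open set $O\ni\nu$. If some $\nu'\in O$ had $\Psi(\nu')\notin V$, then $\Psi^{-1}(V^c)$ would also be comeager near $\nu'$, contradicting Baire's theorem. So $\Psi$ is continuous.

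If $g_n\in G$ and $g_n\to g$ in $\mathrm{Aut}$, then $g\gamma\in\mathcal M_{\mathcal F}$ and $g=\lim\Psi(g_n\gamma)=\Psi(g\gamma)\in G$. ∎

### B.4 Proof of Proposition 4.1

Suppose such a sequence exists. Put $\delta=1/100$, $\delta_n=\delta2^{-n}$ and $w_{-1}=1$. We construct maps $a_n$, signs $f_n$ and products $w_n=f_0\cdots f_n$ recursively.

Given $w_{n-1}$, Lemma 4.2 and (2) provide $\varepsilon_n\in(0,\delta_n]$ such that
$$c\in G,\ \|c\gamma-\gamma\|\le\varepsilon_n\quad\Longrightarrow\quad\gamma(w_{n-1}\circ c\ne w_{n-1})\le\delta_n.$$
Choose $a_n$ witnessing that $\mathcal B_{n+1}$ controls $\mathcal B_n$ at level $\varepsilon_n$. Then choose a $\mathcal B_n$-measurable sign $f_n$ with $\gamma(f_n\circ a_n\ne-f_n)\le\delta_n$. Since
$$\gamma(f_n=1)\le\delta+(1+\delta)\,\gamma(f_n=-1),$$
we have $\gamma(f_n=-1)\ge0.49$.

Now set
$$c_n=a_n^{\{f_{n+1}=-1\}}\in G,\qquad g_n=c_0\circ\cdots\circ c_n.$$
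The density of $c_n\gamma$ is within $\varepsilon_n$ of $1$. Outside a set of measure at most $2\delta_n$,
$$w_n\circ c_n=(w_{n-1}\circ c_n)(f_n\circ c_n)=w_{n-1}f_nf_{n+1}=w_{n+1}.$$
Each product $c_m\circ\cdots\circ c_n$ sends $\gamma$ to a law with density at most $\prod_k(1+\delta_k)<2$. Therefore $f_0\circ g_n=w_{n+1}$ outside a set of measure at most $2\sum_k2\delta_k=8\delta$. For all $n\ge1$, it follows that
$$\gamma(f_0\circ g_n\ne f_0\circ g_{n-1})\ge0.49-16\delta=0.33.\tag{3}$$

On the other hand, the density of $g_n\gamma=g_{n-1}(c_n\gamma)$ relative to $g_{n-1}\gamma$ is within $\delta_n$ of $1$. So $g_n\gamma$ converges to a law with density in $[1/2,2]$, which belongs to $\mathcal M_{\mathcal F}$ by closedness. By Lemma 4.2 and (2), $f_0\circ g_n$ converges in $L^1$. This contradicts (3). ∎

### B.5 Proof of Theorem 4.1

*Step 1: consequences of autonomy.* Let $\mathcal A$ be autonomous, and put $\mathcal A'=\mathcal A\cap\mathcal F$. Then $G$ preserves $\mathcal A'$. The orthogonal projection $K_{\gamma\gamma}$ maps $L^2(\mathcal A)$ into itself, so it commutes with $\mathbb E[\cdot\mid\mathcal A]$. Thus
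$$\mathbb E[p\mid\mathcal A]=\mathbb E[p\mid\mathcal A']\qquad\text{for }p\in L^1(\mathcal F).\tag{4}$$

We claim the following rigidity property.

> **(R)** Let $g\in G$, and let $\mu'$ have an $\mathcal A'$-measurable density. If $g\mu'=\mu'$ on $\mathcal A'$, then $f\circ g=f$ holds $\mu'$-a.e. for all $f\in L^\infty(\mathcal A')$.

Write $g=T_{\gamma\nu}$, where $\nu$ has an $\mathcal F$-measurable density. Then $\nu'=\mu'K_{\gamma\nu}$ also has an $\mathcal F$-measurable density. It agrees with $\mu'$ on $\mathcal A'$, and hence on $\mathcal A$ by (4). Moreover, $\mu'K_{\gamma\gamma}=\mu'$. Condition (A2) and autonomy now give, $\mu'$-a.e.,
$$f\circ g=K_{\gamma\nu}f=K_{\mu'\nu'}f=K_{\mu'\mu'}f=K_{\gamma\gamma}f=f.$$
The full σ-algebra is autonomous, so (R) applies to $\mathcal F$ itself.

For the rest of the proof, let $\mathcal A,\mathcal B\subset\mathcal F$ be members of the family in the theorem, with $\mathcal A\not\subset\mathcal B$. We show that $\mathcal B$ controls $\mathcal A$.

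*Step 2: a perturbation invisible to $\mathcal B$.* Let $D$ be the essential union of those $A\in\mathcal A$ all of whose $\mathcal A$-measurable subsets belong to $\mathcal B$. The set $D$ is $G$-invariant, so it has the same probability under every positive density. It is therefore null or conull. Since $\mathcal A\not\subset\mathcal B$, it is null.

Take functions $\phi_k$, $k\ge1$, with $|\phi_k|\le1$ and dense span in $L^2(\mathcal F)$. Put $h_k=\phi_k-\mathbb E[\phi_k\mid\mathcal B]$. The indicator of any $\mathcal A$-measurable subset of $\bigcap_k\{\mathbb E[h_k\mid\mathcal A]=0\}$ is orthogonal to every $h_k$, and is therefore $\mathcal B$-measurable. So this intersection lies in $D$ and is null.

Let $t_k$ be independent uniform variables on $[0,1]$. By Fubini's theorem, almost every realization of $h=\sum_k2^{-k-1}t_kh_k$ satisfies
$$|h|\le1,\qquad\mathbb E[h\mid\mathcal B]=0,\qquad\mathbb E[h\mid\mathcal A]\ne0\ \text{ a.e.}\tag{5}$$
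Fix such an $h$, and put $a=T_{\gamma,(1+\varepsilon h)\gamma}$. Condition 2 in the definition of control holds.

*Step 3: condition 1.* For $B\in\mathcal B$, let $c=T_{\gamma,(1+\varepsilon h1_B)\gamma}$. By (R) for $\mathcal B$, both $a$ and $c$ leave every $\mathcal B$-set invariant. Consequently $a^{-1}c$ preserves $\gamma|_B$, and $c$ preserves $\gamma|_{B^c}$. By (R) for $\mathcal F$, we have $c=a$ on $B$ and $c=\mathrm{id}$ on $B^c$. Hence $a^B=c\in G$.

*Step 4: condition 3.* Let $\bar a$ be the map induced by $a$ on the factor space of $\mathcal A$. Suppose $A=\{\bar a^px=x\}$ is non-null for some $p\ge1$. Then $\bar a$ preserves $\sum_{i<p}\bar a^i(\gamma|_A)$, so $\bar a=\mathrm{id}$ on $A$ by (R). The density $1+\varepsilon\mathbb E[h\mid\mathcal A]$ of $\bar a\gamma$ then equals $1$ on $A$, contradicting (5). Thus $\bar a$ is aperiodic on a conull invariant set.

Take $M$ from (F4) with $\gamma(M)\le\delta$. Let $n(x)$ be the least $n\ge0$ with $\bar a^nx\in M$. If there is none, let it be the largest negative such $n$. For $x\notin M$, we have $n(\bar ax)=n(x)-1$. So $f=(-1)^{n(\cdot)}$ satisfies condition 3.

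*Conclusion.* By Proposition 4.1, the family contains no sequence with $\mathcal B_n\not\subset\mathcal B_{n+1}$ for all $n$. Alternating between two incomparable members would give such a sequence, and so would a strictly decreasing chain. The family is therefore well-ordered. ∎

### B.6 Proof of Corollary 4.1

Suppose $f\in L^2(\mathcal F)$ is nonconstant. By (4),
$$\operatorname{Var}\mathbb E[f\mid\mathcal A_t\cap\mathcal F]=\operatorname{Var}\mathbb E[f\mid\mathcal A_t].$$
This is a continuous function of $t$ that rises from $0$ to a positive value. Hence the σ-algebras $\mathcal A_t\cap\mathcal F$ contain a strictly decreasing sequence, contrary to Theorem 4.1.

So $\mathcal F$ is trivial, and $K_{\mu\nu}=K_{\mu\gamma}K_{\gamma\gamma}K_{\gamma\nu}$ is the independent redraw. Conversely, that rule is coherent and non-anticipating by inspection. ∎

### B.7 Proof of Theorem 4.2

By (A4) and Lemma A.1, $\mathcal F=\sigma(x_L)$ for a unique $L$. We work on $\mathbb R^L$, where $G$ is closed and is normalized by all recodings. We read the graph off the one-coordinate maps contained in $G$, in analogy with Borevich's (1976) description of linear groups containing the diagonal matrices.

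Fix $j\in L$ and write $x=(t,y)$ with $t=x_j$. Let $m$ be the Gaussian law of $y$. For $h\in\mathsf D_c$ and a set $B$ of values of $y$, let $h^B$ apply $h$ to $t$ when $y\in B$.

**Step 1: magnifying a thin slab.** *Let $k\in G$, $Z=\{k_j(x)=x_j\}$ and $N=Z^c$, with sections $Z_t$ and $N_t$. For almost every $t_0$, we have $h^{N_{t_0}}\in G$ for all $h\in\mathsf D_c$.*

Identify measures with their densities relative to $dt\otimes m$. Fix a countable dense set of bounded functions $v\in L^1(m)$. Since $k$ is nonsingular and preserves $t$ on $Z$, there are functions $w_v$ such that
$$k\bigl(\phi(t)v(y)1_Z\bigr)=\phi(t)w_v(t,y)\quad\text{for all }\phi\in L^1(\mathbb R),\qquad\|w_v(t,\cdot)\|_{L^1(m)}\le\|v\|_\infty.$$
Put $q_n(t)=m\{y:0<|k_j(t,y)-t|\le1/n\}$, which decreases to $0$ for each $t$. Let $t_0$ be a Lebesgue point of every $q_n$ and of the $L^1(m)$-valued functions $t\mapsto1_{Z_t}$ and $t\mapsto w_v(t,\cdot)$. Almost every $t_0$ qualifies.

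Set $\alpha_r(t,y)=(t_0+rt,y)$ and $k_r=\alpha_r^{-1}k\alpha_r\in G$. We show that
$$k_r^{-1}hk_r\to h^{Z_{t_0}}\qquad\text{as }r\downarrow0.\tag{6}$$
It suffices to test this on the two kinds of densities below, with $u\in C_c(\mathbb R)$.

First let $\rho=u\otimes(v1_{Z_{t_0}})$. Up to $o(1)$ in $L^1$, this equals $(u\otimes v)1_{\alpha_r^{-1}Z}$, which $k_r$ sends to $u(t)w_v(t_0+rt,y)$. So $k_r\rho\to u\otimes w_v(t_0,\cdot)$. The same holds with $u$ replaced by its pushforward $hu$. Hence $\|hk_r\rho-k_rh\rho\|\to0$.

Next let $\rho=u\otimes(v1_{N_{t_0}})$, with $u$ and $h$ supported in $[-M,M]$. Up to $o(1)$, this equals $(u\otimes v)1_{\alpha_r^{-1}N}$. When $2Mr\le1/n$, the absolute mass of the latter that $k_r$ sends into $\{|t|\le M\}$ is at most
$$\|u\|_\infty\|v\|_\infty\,\frac1r\int_{|t-t_0|\le Mr}q_n(t)\,dt.$$
Letting $r\to0$ and then $n\to\infty$ shows that this mass vanishes. Hence $\|hk_r\rho-k_r\rho\|\to0$, which completes the proof of (6).

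The commutators $hk_r^{-1}h^{-1}k_r$ belong to $G$, because $h$ normalizes $G$. By (6) applied to $h^{-1}$, they converge to $h^{N_{t_0}}$. Closedness of $G$ proves the claim.

**Step 2: parent sets.** Let
$$\mathfrak B_j=\{B:h^B\in G\text{ for all }h\in\mathsf D_c\}.$$
For $B,B'\in\mathfrak B_j$ and $h,\tau\in\mathsf D_c$, the commutator of $h^B$ and $\tau^{B'}$ is $(h\tau h^{-1}\tau^{-1})^{B\cap B'}$. It converges to $h^{B\cap B'}$ as $\tau$ moves the support of $h$ to infinity. So $\mathfrak B_j$ is stable under intersections. It is stable under differences and disjoint unions by composition, and under increasing unions by closedness. It is also invariant under recodings of $y$.

The largest element of $\mathfrak B_j$ is invariant under those recodings, so it is null or conull. If $h$ translates $x_j$, then $T_{\gamma,h\gamma}$ changes $x_j$ with positive probability. By Step 1, the largest element is therefore conull. Thus $\mathfrak B_j$ is a σ-algebra, and Lemma A.1 defines a set $\mathrm{pa}(j)\subset L\setminus\{j\}$ with $\mathfrak B_j=\sigma(x_{\mathrm{pa}(j)})$. Step 1 and Fubini's theorem give
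$$\{k_j(x)=x_j\}\in\sigma(x_j,x_{\mathrm{pa}(j)})\qquad\text{for all }k\in G.\tag{7}$$

Call a map *elementary* if it changes only one coordinate, by a Borel formula $x_j\mapsto\varphi(x_j;x_{\mathrm{pa}(j)})$. Here each $\varphi(\cdot;z)$ must be a locally absolutely continuous bijection of $\mathbb R$ with an a.e. positive derivative.

Every elementary map lies in $G$. Indeed, approximating the derivative in $L^1_{\rm loc}$ shows that each $\varphi(\cdot;z)$ is a limit of elements of $\mathsf D_c$ in $\mathrm{Aut}(\mathbb R)$. So $z\mapsto\varphi(\cdot;z)$ is a pointwise limit of finitely valued measurable maps into $\mathsf D_c$. The corresponding maps of $\mathbb R^L$ are finite products of maps $h^B\in G$, and they converge in $\mathrm{Aut}$ by dominated convergence.

**Step 3: the graph is well-founded and transitive.** Let $\Phi$ be the standard normal CDF and let $i\in\mathrm{pa}(j)$. Define $a$, acting on $x_j$, by
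$$\Phi\circ a^{-1}=\Phi+\varepsilon\Phi(1-\Phi).$$
The density of $a\gamma$ is within $\varepsilon$ of $1$, and $a^B$ is elementary for $B\in\sigma(x_i)$. As a map of $\mathbb R$, $a$ is increasing and has no fixed point. The function taking alternate signs on the intervals between consecutive points of one orbit satisfies $f\circ a=-f$. So $\sigma(x_i)$ controls $\sigma(x_j)$. By Proposition 4.1, the graph has no infinite backward path, and in particular no cycle.

Suppose $i\in\mathrm{pa}(j)$ and $j\in\mathrm{pa}(l)$. The commutator of the elementary maps $x_j\mapsto x_j+1_{\{x_i>0\}}$ and $x_l\mapsto x_l+x_j$ changes $x_l$ exactly on $\{x_i>0\}$. By (7), $i\in\mathrm{pa}(l)$. Thus $i\prec j\iff i\in\mathrm{pa}(j)$ defines a well-founded strict partial order.

**Step 4: fibres are coordinate subspaces.** Fix $g\in G$ and an ancestral set $S$, and let $F=g_S$ be the $S$-component of $g$. *There is a random set $J_S(x)\subset L$, determined by $F(x)$, such that the conditional law of $x\sim\gamma$ given $F$ is*
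$$\delta_{x_{J_S}}\otimes\gamma_{L\setminus J_S}.\tag{8}$$

By (7), $\{k_S(x)=x_S\}\in\sigma(x_S)$ for all $k\in G$. Take $k=ghg^{-1}$, where $h\in\mathsf D_c$ acts on $x_i$ and lies in $G$ by Step 2. This gives $\{F\circ h=F\}\in\sigma(F)$.

For $c\in\mathbb R$, put $C_{i,c}=\{0<\gamma(x_i>c\mid F)<1\}$. If $h$ is supported on one side of $c$, the $\sigma(F)$-set $\{F\circ h\ne F\}$ lies on that side, so it is disjoint from $C_{i,c}$. Every $\sigma(F)$-set $A\subset C_{i,c}$ is therefore invariant under all such $h$. By Appendix A.3,
$$A=\bigl((-\infty,c)\times A_-\bigr)\cup\bigl((c,\infty)\times A_+\bigr).$$
If $A$ is non-null, both $A_-$ and $A_+$ are non-null, by the definition of $C_{i,c}$. Such an $A$ charges both sides of every $c'$. It follows that $C_{i,c}\cap\{\gamma(x_i>c'\mid F)=b\}$ is null for $b=0,1$. Hence $C_{i,c}=C_i$ does not depend on $c$. Comparing two values of $c$ gives $A_-=A_+$.

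Put $J_S(x)=\{i:x\notin C_i\}$. Outside $C_i$, the conditional law of $x_i$ is a point mass. For finite $E\subset L$, every $\sigma(F)$-set inside $\bigcap_{i\in E}C_i$ is independent of $x_E$. On that intersection, $x_E$ thus has conditional law $\gamma_E$. There are countably many such $E$, so (8) follows.

**Step 5: every law $g\gamma$ is Markov.** Let $S,S'$ be ancestral, and put $S_0=S\cap S'$. Then $J_{S_0}\subset J_S\cap J_{S'}$ a.e. Draw $x,x'\sim\gamma$ with a common value of $g_{S_0}$, independently given that value.

Let $p>0$ be the density of $g\gamma$. The pair $(g_S(x),g_{S'}(x'))$ has density $p_Sp_{S'}/p_{S_0}$ on $\mathbb R^{S\cup S'}$. Its law is therefore absolutely continuous with respect to that of $(g_S(x),g_{S'}(x))$. For the latter pair, the two partial vectors recovered through (8) agree wherever both are defined. So, almost surely, $x$ and $x'$ agree on $J_S(x)\cap J_{S'}(x')$.

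Define $z$ to equal $x$ on $J_S(x)$, $x'$ on $J_{S'}(x')$, and an independent Gaussian vector $\xi$ elsewhere. Let $z'$ equal $x'$ on $J_{S'}(x')$ and $\xi$ elsewhere.

By (8), $z'$ resamples $x'$ within its $g_{S'}$-fibre. Given $x$, it therefore has the same law as $x'$, namely $\delta_{x_{J_{S_0}}}\otimes\gamma_{L\setminus J_{S_0}}$. Outside $J_S(x)\supset J_{S_0}(x)$, we have $z=z'$. So the law of $z$ given $x$ is exactly (8). Hence $z\sim\gamma$ and $g_S(z)=g_S(x)$.

By symmetry, $g_{S'}(z)=g_{S'}(x')$. Thus $(g_S,g_{S'})(z)$ is conditionally independent given $g_{S_0}(z)$, which proves (1) for $g\gamma$.

**Step 6: identification of the rule.** Let $\nu$ be any Markov law equivalent to $\gamma_L$, and put $R_{\nu,j}=\Phi^{-1}\circ U_{\nu,j}$. Extend $\prec$ to a well-ordering. For an initial segment $S$, let $R^S$ replace $x_j$ by $R_{\nu,j}(x)$ for $j\in S$ and leave the other coordinates unchanged. By B.1, $R^S$ sends $\nu^S=\nu_S\otimes\gamma_{L\setminus S}$ to $\gamma$.

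We show by transfinite induction that $R^S\in G$. At a successor step, $R^{S\cup\{j\}}=R^S\circ e_j$, where $e_j$ is the elementary map $x_j\mapsto R_{\nu,j}(x)$.

At a limit step, take proper initial segments $S_n\uparrow S$. The laws $\nu^{S_n}=(R^{S_n})^{-1}\gamma$ belong to $\mathcal M_{\mathcal F}$, and they converge to $\nu^S$ by martingale convergence. By closedness and Lemma 4.2, $R^{S_n}$ converges to an element of $G$. It also converges coordinatewise to $R^S$, so $R^S\in G$ by (2).

Thus $R_\nu\in G$ and $\nu\in\mathcal M_{\mathcal F}$. Together with Step 5, this proves assertion 1. Simple transitivity gives $T_{\mu\nu}=R_\nu^{-1}R_\mu=Q_\nu\circ U_\mu$, and Lemma 4.1 gives assertion 2.

Finally, the shear $x_j\mapsto x_j+x_i$ is an ST map for a given order exactly when $i\prec j$. So the rule determines the order. ∎

### B.8 Proof of Corollary 4.2

For a total order, ancestral sets are nested, so every law satisfies (1). If $i$ and $j$ are incomparable, a Gaussian law that correlates only $x_i$ and $x_j$ violates (1). Hence the model is unrestricted only when $\prec$ is total, and a well-founded total order is a well-ordering. Theorem 4.2 and Proposition 3.1 give the bijection. ∎

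### B.9 Proof of Theorem 4.3

Identify each $\mathcal X_j$ with a cyclic group. Then $\mathcal X$ is a compact abelian group with Haar measure $\gamma$, and each character takes finitely many values. By (A4), finitely supported translations preserve $\mathcal F$ and normalize $G$. Since they are dense and $G$ is closed, all translations do. In particular, $L^2(\mathcal F)$ is spanned by characters. Suppose it contains a character $\chi\ne1$.

*Step 1: a quadratic bound on label changes.* We use a random-walk estimate in the spirit of Ball's (1992) Markov type. The formula $\mathsf U_gf=(f\circ g^{-1})\sqrt{d(g\gamma)/d\gamma}$ defines a unitary representation on $L^2(\mathcal F)$. Put
$$s(g)=\langle\mathsf U_g1,1\rangle\in(0,1],\qquad r(g)=\operatorname{Re}\langle\mathsf U_g\chi,\chi\rangle\in[-1,1].$$
By Lemma 4.2 and (2), there is $\eta>0$ such that $1-s(g)\le\eta$ implies $r(g)\ge1/2$. Therefore
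$$r(g)\ge\tfrac12-\tfrac2\eta\bigl(1-s(g)\bigr)\qquad\text{for all }g\in G.\tag{9}$$

Fix $g\ne\mathrm{id}$ in $G$. Let $W_n\in G$ be a product of $n$ independent elements $\tau g^{\pm1}\tau^{-1}$, with $\tau$ a Haar translation and a fair sign. The mean of $\mathsf U_{W_1}$ commutes with translations, so characters are its eigenvectors. Its eigenvalues at $1$ and $\chi$ are $s(g)$ and $r(g)$. Averaging (9) over $W_n$ gives
$$r(g)^n\ge\tfrac12-\tfrac2\eta\bigl(1-s(g)^n\bigr)\ge\tfrac12-\tfrac{2n}\eta\bigl(1-s(g)\bigr).$$

Suppose $1-s(g)\le\eta/8$. Taking $n=1$ shows that $r(g)>0$. Taking $n=\lfloor\eta/(8(1-s(g)))\rfloor$ gives $r(g)^n\ge1/4$. Hence $1-r(g)\le(\log4)/n\le C(1-s(g))$, with $C$ independent of $g$.

Let $p=d(g\gamma)/d\gamma$. If $|p-1|\le\varepsilon$, then $1-s(g)\le\varepsilon^2$. Moreover,
$$\tfrac12\int|\chi\circ g^{-1}-\chi|^2\sqrt p\,d\gamma=s(g)-r(g)\le1-r(g).$$
Since $\chi$ takes finitely many values, there is $C'$ such that, for all small $\varepsilon$ and all $g\in G$,
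$$|p-1|\le\varepsilon\quad\Longrightarrow\quad\gamma(\chi\circ g^{-1}\ne\chi)\le C'\varepsilon^2.\tag{10}$$

*Step 2: subdividing a treatment.* Let $\nu_t=(1+\tfrac t2\operatorname{Re}\chi)\gamma$ and $g_i=T_{\gamma,\nu_{i/n}}$ for $0\le i\le n$. The increment $k_i=g_{i-1}^{-1}g_i$ sends $\gamma$ to a law with density within $1/n$ of $1$. Also $g_{i-1}^{-1}\gamma\le2\gamma$, because $\gamma\le2\nu_t$.

Since $g_i^{-1}=k_i^{-1}g_{i-1}^{-1}$, summing (10) over $i$ gives, for large $n$,
$$\gamma\bigl(\chi\circ T_{\gamma\nu_1}^{-1}\ne\chi\bigr)\le n\cdot\frac{2C'}{n^2}\longrightarrow0.$$
So $T_{\gamma\nu_1}$ preserves $\chi$. This is impossible, because $\operatorname{Re}\chi$ has mean zero under $\gamma$ and positive mean under $\nu_1$.

Hence $\mathcal F$ is trivial, and by Lemma 4.1 the rule is the independent redraw. That rule satisfies (A1)–(A4) by inspection. ∎
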